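# Approximating Minimum labeled spanning trees below $H_r-1/2$ when each color appears at most $r$ times

Claude

*Autonomous unpublished manuscript*

**Résumé**

On cherche un arbre couvrant ayant le moins de couleurs possible dans un multigraphe où aucune couleur n'est portée par plus de $r$ arêtes. Pour tout $r\ge3$ fixé, nous donnons un algorithme polynomial déterministe de rapport $\rho_r=\frac43+\sum_{j=4}^r\frac1{2\lfloor j/2\rfloor+1}$. Un algorithme probabiliste atteint en espérance $\rho_r-\delta$, où $\delta>0$ est une très petite constante absolue.

**Mots-clés :** Arbre couvrant ; Approximation ; Optimisation locale ; Parité dans les matroïdes.

**Abstract**

We seek a spanning tree with as few colors as possible in a multigraph where no color is carried by more than $r$ edges. For every fixed $r\ge3$, we give a deterministic polynomial algorithm with ratio $\rho_r=\frac43+\sum_{j=4}^r\frac1{2\lfloor j/2\rfloor+1}$. This ratio is at most $H_r-1/2$, and it is below $H_r-0.64$ for large $r$. It improves the bound $(r+1)/2$ of Monnot and the later bound $H_r-1/6$ of Hassin, Monnot and Segev. We also give a randomized polynomial algorithm with expected ratio $\rho_r-\delta$, where $\delta>0$ is a very small absolute constant. For $r=3$, this expected ratio is strictly below $4/3$.

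**Keywords:** Spanning tree; Approximation; Local optimization; Matroid parity.

## 1 Introduction

An instance of the *Minimum Labeled Spanning Tree* problem ($MinLST$) is a connected graph with colored edges. The cost of a spanning tree is the number of colors it contains. We write $MinLST_r$ for the case where each color is carried by at most $r$ edges, and $H_r$ for the $r$-th harmonic number.

Chang and Leu [3] introduced $MinLST$ and proved it **NP-hard**. Logarithmic ratios are due to Krumke and Wirth [12] and to Wan *et al.* [17]. Monnot [15] proved that local search approximates $MinLST_r$ within $(r+1)/2$, and that the problem is **APX-complete** for $r\ge3$. Brüggemann *et al.* [2] added that $MinLST_2$ is polynomial, and that switching any fixed number of colors cannot guarantee less than $r/2$. Xiong *et al.* [18] showed that the greedy algorithm has ratio $H_r$. Hassin *et al.* [9] then obtained $H_r-1/6$, which is, to our knowledge, the best published bound for general $r$.

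On multigraphs, $MinLST_r$ contains the $r$-set cover problem: join a center to each element by one edge for each set containing it. More is known about this special case. Duh and Fürer [4] reached $H_r-1/2$ by forbidding choices that increase the number of sets needed to cover a single element. Levin [13], Athanassopoulos *et al.* [1], and Fürer and Yu [5] combined this idea with the packing heuristic of Hurkens and Schrijver [10]. The ratio given in [5] is $H_r-0.6402+\Theta(1/r)$. These analyses follow the elements that two solutions have in common. They do not directly apply to spanning trees, since two trees may share no edge.

We first prove that, for every fixed $r\ge3$, $MinLST_r$ is approximable within

$$\rho_r=\frac43+\sum_{j=4}^r\frac1{2\lfloor j/2\rfloor+1}=\frac43+\frac15+\frac15+\frac17+\frac17+\cdots$$

The difference $H_r-\rho_r$ equals $1/2$ for $r=3$, is nondecreasing, and tends to $4/3-\ln2\approx0.6402$.

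| $r$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $(r+1)/2$ [15] | 2 | 2.5 | 3 | 3.5 | 4 |
| $H_r-1/6$ [9] | 1.667 | 1.917 | 2.117 | 2.283 | 2.426 |
| $\rho_r$ | 1.333 | 1.533 | 1.733 | 1.876 | 2.019 |

The algorithm follows the plan of [4, 5]. Our contribution is an exchange argument that makes this plan work for trees. For odd $r$, $\rho_r$ is the ratio given in [5] for set cover, without its additive $\varepsilon$. For even $r$, it is slightly larger than that ratio.

We then add a randomized step, which lowers the expected ratio to $\rho_r-\delta$ for an absolute, though very small, constant $\delta>0$. Both results hold for multigraphs. They therefore also cover the list version studied in [15] when each color belongs to at most $r$ lists.

## 2 Approximation results

Let $G$ be a connected multigraph with colored edges, and let $opt(G)$ be its optimum value. For a family $\mathcal T$ of edge sets, $G/\mathcal T$ is obtained by contracting all their edges. Contraction does not increase $opt$.

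A *piece* is a nonempty forest whose edges have the same color. A *$j$-piece* has $j$ edges. For $j=1,2,3$ we speak of a *singleton*, a *pair* and a *triple*. A piece is *large* if it has at least three edges. A *tiling* is a partition of the edges of a spanning tree into pieces, where several pieces may have the same color. Thus $opt(G)$ is the minimum number of pieces in a tiling.

Let $s(G)$ be the minimum number of singletons in a tiling, and call a tiling *lean* if it attains this minimum. A family $\mathcal T$ of pieces, none of them a singleton, is *safe* if it is part of a lean tiling. Equivalently, its pieces are disjoint, their union is a forest, and $s(G/\mathcal T)=s(G)$. Subfamilies of safe families are safe. If $\mathcal T$ is safe in $G$, then a family $\mathcal T'$ of pieces of $G/\mathcal T$ is safe there if and only if $\mathcal T\cup\mathcal T'$ is safe in $G$.

**[SAFE-OPT]**

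*Input:* An instance $G$ of $MinLST_r$.
*Output:* A tiling of $G$.

1. Set $G_r:=G$.
2. For $j=r$ down to $4$, start with $\mathcal T_j:=\emptyset$. As long as possible, add one $j$-piece to $\mathcal T_j$, or replace one of its members by two $j$-pieces, keeping $\mathcal T_j$ safe in $G_j$. Then set $G_{j-1}:=G_j/\mathcal T_j$.
3. Take a safe family $\mathcal T$ of triples of $G_3$, called the *seed*. By default, $\mathcal T=\emptyset$.
4. Extend $\mathcal T$ to a maximal safe family $\mathcal T_3$ of triples of $G_3$.
5. Return $\mathcal T_r\cup\dots\cup\mathcal T_3$ together with a lean tiling of $G_3/\mathcal T_3$.

There are at most $2^r$ pieces of each color, and Lemma 2.3 below tests safety in polynomial time. So the running time is $4^r$ times a polynomial in the size of $G$.

**Theorem 2.1** *For every fixed $r\ge3$, [SAFE-OPT] is a polynomial $\rho_r$-approximation for $MinLST_r$.*

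The proof rests on the following exchange lemma. Given two tilings $\mathcal P$ and $\mathcal Q$, we may declare some pieces of $\mathcal P$ *anchored* in $\mathcal Q$, provided that they have at least two edges each and are contained in distinct pieces of $\mathcal Q$. An anchored piece *grows* when it receives an edge of the piece of $\mathcal Q$ containing it.

**Lemma 2.2** *Let $\mathcal Q$ be a lean tiling. Let $\mathcal P$ be a tiling that is not lean, with some pieces (possibly none) anchored in $\mathcal Q$. Then there is a tiling $\mathcal P'$ with fewer singletons and with $|\mathcal P'|\le|\mathcal P|$. It has the same anchored pieces and the same large pieces as $\mathcal P$, apart from at most one of the following changes:*

*(a) a large piece that is not anchored loses one edge;*

*(b) an anchored piece grows by one edge;*

*(c) a new triple appears, and in this case $|\mathcal P'|<|\mathcal P|$.*

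**Proof:** Replace the edges of the unanchored pieces of $\mathcal P$ by fresh parallel copies, and call these copies *old*. Call the edges of $\mathcal Q$ *new*. We modify the tree of $\mathcal P$, and always tile it by its nonempty intersections with the old pieces and with the pieces of $\mathcal Q$.

We maintain the following invariant. The current tiling has as many singletons as $\mathcal P$, no more pieces, and the same anchored and large pieces. Moreover, each of its new singletons is a singleton of $\mathcal Q$.

Since $\mathcal Q$ has fewer singletons than $\mathcal P$, there is an old singleton. Delete it and reconnect the tree by a new edge $f$. Let $Q\in\mathcal Q$ contain $f$. There are three cases.

- The tree already met $Q$. By the invariant it contained at least two edges of $Q$, which formed an anchored piece or a pair. We stop with change (b) or (c).
- $Q=\{f\}$. The invariant still holds.
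- The tree did not meet $Q$, and $|Q|\ge2$. Add a second edge of $Q$. The new edges form a tree, so the cycle created contains an old edge $e$, which we delete. If $e$ was a singleton, we stop. If $e$ was in a large piece, we stop with change (a). If $e$ was in a pair, the invariant still holds.

Each iteration deletes an old edge, so the process stops, and the number of singletons has then decreased. A tree contains no parallel edges, so we may identify the copies with their originals. $\square$

The *graphic matroid parity* problem asks, given disjoint pairs of edges of a multigraph, for a maximum number of pairs whose union is a forest. It is solvable in polynomial time [6, 14], and it was already applied to labeled trees in [2, 9]. The next lemma is close to a theorem of Szabó [16] on linear matroids. We give a direct proof.

**Lemma 2.3** *A lean tiling can be computed in polynomial time. Hence safety can be tested in polynomial time.*

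**Proof:** Apply matroid parity to disjoint copies of all pairs of edges of equal color. This gives a tiling with the fewest singletons among those without large pieces.

Start from a tiling by singletons, and keep a tiling whose pieces have at most three edges. If it is not lean, Lemma 2.2 without anchors gives such a tiling with fewer singletons, whose family of triples differs by at most one insertion or deletion. We try all these families, contract each one, and apply matroid parity. There are fewer than $|V(G)|$ improvements. $\square$

**Lemma 2.4**

*(i) Some lean tiling of $G$ has $opt(G)$ pieces.*

*(ii) Let $\mathcal O$ be a lean tiling, and let $\mathcal T$ be a safe family with $h$ edges in all. Then $G/\mathcal T$ has a lean tiling $\mathcal O'$ containing all but at most $h$ of the large pieces of $\mathcal O$. The large pieces of $\mathcal O'$ are subsets of distinct pieces of $\mathcal O$, called inherited pieces, together with $\nu$ other triples, where $|\mathcal O'|+\nu\le|\mathcal O|$.*

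*(iii) Let $\mathcal P$ and $\mathcal Q$ be lean, with some pieces of $\mathcal P$ anchored in $\mathcal Q$. Let $A$ be an anchored piece properly contained in its piece of $\mathcal Q$. Then there is a lean tiling in which $A$ has grown, every other anchored piece is unchanged or has grown, and the unanchored large pieces of $\mathcal P$ have lost at most one edge in total.*

**Proof:** For (i), apply Lemma 2.2 repeatedly to an optimum tiling.

For (ii), delete $h$ edges of $\mathcal O$, one at a time, so as to leave a spanning tree of $G/\mathcal T$. A deletion may damage one large piece or create one singleton, but not both. Then apply Lemma 2.2 in $G/\mathcal T$, without anchors, until the tiling is lean. Since $s(G/\mathcal T)=s(G)$, there are at most as many applications as created singletons. Each damages at most one large piece, and each new triple decreases the number of pieces.

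For (iii), add to $A$ a missing edge of its piece of $\mathcal Q$, using a parallel copy if this edge is already in the tree. The cycle created contains an unanchored edge $e$, which we delete. The edge $e$ was not a singleton, because $\mathcal P$ is lean. If it was in a large piece, we are done. Otherwise there are now $s(G)+1$ singletons, and one application of Lemma 2.2 finishes the proof. $\square$

We now fix a run of the algorithm and put

$$s=s(G),\qquad b=opt(G)-s,\qquad n_j=|V(G_j)|-1-s\quad(3\le j\le r).$$

Every $G_j$ satisfies $s(G_j)=s$. By downward induction, $G_j$ has no safe piece with more than $j$ edges. So, by Lemma 2.4(i), $G_j$ has a tiling with $s$ singletons and at most $b$ other pieces, each with at most $j$ edges. In particular,

$$n_j\le jb. \tag{2.1}$$

**Lemma 2.5** *For $4\le j\le r$,*

$$\frac{n_{j-1}}{(j-1)j}+\frac{n_j}{j(j+1)}\le\frac{2b}{j+1}. \tag{2.2}$$

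**Proof:** Let $\mathcal O$ be the tiling of $G_j$ just described. Let $\mathcal O'$ be the tiling of $G_{j-1}$ given by Lemma 2.4(ii); its pieces have at most $j-1$ edges. Let $a$ be the number of $j$-pieces of $\mathcal O$, and $a'$ the number of inherited $(j-1)$-pieces of $\mathcal O'$. Counting edges gives

$$n_j\le(j-1)b+a,\qquad n_{j-1}\le(j-2)(|\mathcal O'|-s)+\nu+a'\le(j-2)b+a'.$$

Call an inherited $(j-1)$-piece *critical* if it lies in a $j$-piece of $\mathcal O$. The number $\kappa$ of critical pieces satisfies

$$\kappa\ge a'-(b-a)\ge n_j+n_{j-1}-2(j-1)b. \tag{2.3}$$

Put $t=|\mathcal T_j|=(n_j-n_{j-1})/j$. We claim that $\kappa\le t$.

Suppose not. In the lean tiling $\mathcal Q=\mathcal T_j\cup\mathcal O'$ of $G_j$, anchor $t+1$ critical pieces in $\mathcal O$. Complete them to $j$-pieces by repeated use of Lemma 2.4(iii). Stop as soon as they are all complete, or some member $P$ of $\mathcal T_j$ has lost two edges. Until then, each member of $\mathcal T_j$ keeps at least $j-1\ge3$ edges and so remains large. Hence each step removes at most one edge from $\mathcal T_j$.

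Let $c$ be the number of completed pieces, and $d$ the number of members of $\mathcal T_j$ that have lost exactly one edge. If $P$ exists, then $c\ge d+2$. Otherwise $c=t+1\ge d+1$.

Now release the anchors. Anchor in $\mathcal Q$ what remains of the members of $\mathcal T_j$ other than $P$. Restore these members by at most $d$ uses of Lemma 2.4(iii). At least $c-d$ of the completed pieces survive. The resulting lean tiling contains either $\mathcal T_j\setminus\{P\}$ and two more $j$-pieces, or $\mathcal T_j$ and one more. Both contradict the stopping rule of Step 2, which proves the claim.

Together with (2.3), the claim gives $(j-1)n_j+(j+1)n_{j-1}\le2j(j-1)b$. Dividing by $(j-1)j(j+1)$ yields (2.2). $\square$

**Proof of Theorem 2.1:** For later use we allow any seed $\mathcal T$, and define its *gain* by

$$g(\mathcal T)=opt(G_3)-opt(G_3/\mathcal T)\ge0.$$

The lean tilings of $G_3/\mathcal T_3$ consist of $s$ singletons and some pairs, so they all have the same number $w$ of pieces. By Lemma 2.4(i),

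$$w=opt(G_3/\mathcal T_3)\le opt(G_3/\mathcal T)\le b+s-g(\mathcal T).$$

Since $n_3=3|\mathcal T_3|+2(w-s)$, we have $|\mathcal T_3|+w=(n_3+2s+w)/3$. Step 2 contributes $\sum_{j=4}^r(n_j-n_{j-1})/j$ pieces. Set $n_j=n_r$ for $j>r$. The number $apx$ of pieces returned then satisfies

$$apx\le s+\frac{b-g(\mathcal T)}3+\sum_{j\ge3}\frac{n_j}{j(j+1)}. \tag{2.4}$$

Apply (2.2) for every even $j$ with $4\le j\le r$. If $r$ is odd, the remaining terms of the series sum to $n_r/r\le b$. If $r$ is even, they sum to $n_r/(r+1)\le b-b/(r+1)$. In both cases,

$$apx\le s+\rho_rb-\frac{g(\mathcal T)}3\le\rho_r\,opt(G)-\frac{g(\mathcal T)}3. \tag{2.5}$$

$\square$

For $r=3$ and the empty seed, this analysis is tight. Take the set cover instance formed by the three rows and one column of a $3\times3$ array. The column is a safe triple, and choosing it leads to four colors instead of three.

## 3 Randomized approximation results

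By (2.5), a seed whose gain is proportional to $opt(G)$ improves the ratio. We show how to find one whenever it is needed.

**Theorem 3.1** *There is an absolute constant $\delta>0$ with the following property. For every fixed $r\ge3$, a randomized polynomial algorithm for $MinLST_r$ always uses at most $\rho_r\,opt(G)$ colors, and uses at most $(\rho_r-\delta)\,opt(G)$ colors in expectation.*

We draw seeds at random from a weighting of the triples. If their expected gain is small, they reveal a direction in which the weighting differs from an optimum solution, and we correct the weighting. This alternative between learning and making progress is in the spirit of work on online set cover by Gupta *et al.* [7, 8]. The correction is Zinkevich's gradient step [19].

We work in $G_3$ and put $n=|V(G_3)|$. Fix a lean tiling $\mathcal O$ of $G_3$ with $opt(G_3)$ pieces, and let $m$ be its number of triples. The algorithm will try all values of $m$. We use the constants $\theta_0=10^{-7}$, $\alpha_0=\theta_0^2$ and, for $0\le h\le11$,

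$$\beta_h=\frac{\theta_0^3\alpha_h^{16}}{24},\qquad K_h=\frac{560}{\beta_h},\qquad \alpha_{h+1}=\frac1{3K_h(K_h+2)^{K_h+1}}.$$

The $K_h$ are integers, and the $\alpha_h$ and $\beta_h$ decrease. Put $m_0=4/\beta_{11}$. Until the proof of Theorem 3.1, we assume

$$m\ge m_0\quad\text{and}\quad n\le20m. \tag{3.1}$$

Let $k=\lceil\theta_0m\rceil$ and $\theta=k/m$. Then $k\ge6$ and $\theta_0\le\theta\le2\theta_0$.

An *oriented triple* is a triple whose edges are directed so that their three tails are distinct. Let $\mathcal C$ be the set of oriented triples, let $q=|\mathcal C|$, and let

$$X=\Big\{x\in\mathbb R_{\ge0}^{\mathcal C}:\ \sum_cx_c=m,\quad\sum_{c:\ u\text{ is a tail of }c}x_c\le1\ \text{ for every vertex }u\Big\}.$$

We write $x(\mathcal D)=\sum_{c\in\mathcal D}x_c$. Direct the tree of $\mathcal O$ towards a root. The indicator vector $x^*$ of its triples then belongs to $X$.

Given $x\in X$, let $z(u,v)$ be the weight of the oriented triples having an arc from $u$ to $v$. These values sum to $3m$. So there is a first $h\le11$ such that the values lying in $(\alpha_{h+1},\alpha_h]$ sum to at most $m/4$. For this $h$, write

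$$\alpha=\alpha_h,\qquad\lambda=\alpha_{h+1},\qquad\beta=\beta_h,\qquad K=K_h.$$

An arc from $u$ to $v$ is *light* if $z(u,v)\le\lambda$. Its *tag* is $(u,*)$ if it is light, and $(u,v)$ otherwise. Each oriented triple has three distinct tags.

Let $\mathcal T$ be a safe family of oriented triples. An oriented triple is *blocked* by $\mathcal T$ if it shares a tail or an edge with a member of $\mathcal T$, or if adding it destroys safety. It is *absorbed* by $\mathcal T$ if each of its tags is a tag of some member of $\mathcal T$.

**[SEEDS]**

*Input:* The graph $G_3$ and an integer $m$ satisfying (3.1), with $X\neq\emptyset$.
*Output:* A list of seeds.

Start with any vertex $x$ of the polytope $X$, and repeat the following $8qm$ times.

1. Draw $c_1,\dots,c_k$ independently, each equal to $c$ with probability $x_c/m$.
2. Set $\mathcal T:=\emptyset$. For $i=1,\dots,k$, *accept* $c_i$ into $\mathcal T$ unless it is blocked by the current $\mathcal T$. Add the final $\mathcal T$ to the list.
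3. Let $\mathcal A$ and $\mathcal B$ be the sets of oriented triples absorbed and blocked by $\mathcal T$. Call the round *crowded* if $x(\mathcal B)>7k$. Set $\ell:=\mathbf 1_{\mathcal A}+\mathbf 1_{\mathcal B}$ if it is crowded, and $\ell:=\mathbf 1_{\mathcal A}$ otherwise.
4. Replace $x$ by the Euclidean projection of $x-\ell/(4q)$ onto $X$.

Step 4 is a convex quadratic program and is solvable in polynomial time [11]. Its solution is an orthogonal projection onto the affine hull of a face of $X$. Each round therefore multiplies the common denominator of $x$ by an integer whose length is polynomial in the size of $G_3$. Thus [SEEDS] is polynomial.

The next two lemmas concern one round, with $x$ fixed. Let $\pi$ be the probability that the round is crowded.

**Lemma 3.2** $\mathbb E[x(\mathcal A)]+\pi k\ge\beta m$.

**Proof:** If $\pi\ge\theta$, then $\pi k\ge\theta^2m\ge\beta m$. So assume $\pi<\theta$. The blocked set only grows during Step 2. Hence, for every $i$,

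$$\Pr(c_i\text{ is not accepted})\le\pi+7k/m\le8\theta. \tag{3.2}$$

For a nonempty set $J$ of tags, let $y(J)\le1$ be the weight of the oriented triples having all the tags in $J$. The tags $(u,v)$ with $y<\alpha$ have total weight at most $m/4$, by the choice of $h$. The tags $(u,*)$ with $y<\alpha$ have total weight at most $n\alpha\le m/4$. So the oriented triples whose three tags each have $y\ge\alpha$ have weight at least $m/2$.

Put $\gamma_3=\alpha$, $\gamma_2=\alpha^4$ and $\gamma_1=\alpha^{16}$. The tags of each such triple can be partitioned into $p\in\{1,2,3\}$ *blocks* so that

$$y(J)\ge\gamma_p\ \text{ for each block }J,\qquad y(J\cup J')\le\gamma_p^4\ \text{ for distinct blocks }J,J'. \tag{3.3}$$

To see this, start with three blocks, and merge two blocks whenever they violate the second condition. Fix one ordered partition $J_1(c),\dots,J_p(c)$ for each such triple $c$. Some value of $p$ occurs on a set $\mathcal D$ with $x(\mathcal D)\ge m/6$. Fix this $p$ and put $\gamma=\gamma_p$.

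A *witness* is a tuple $(c;i_1,\dots,i_p)$, with $c\in\mathcal D$ and distinct indices, such that $c_{i_l}$ has all the tags of $J_l(c)$ for each $l$. Its *value* is $x_c/\prod_ly(J_l(c))$. Let $\Phi$ be the total value of the witnesses, and $\Phi_i$ the total value of those using the index $i$. A draw has all the tags of $J$ with probability $y(J)/m$. Therefore

$$\mathbb E[\Phi]=x(\mathcal D)\,\frac{k(k-1)\cdots(k-p+1)}{m^p}\ge\frac{\theta^pm}{12},\qquad\mathbb E[\Phi_i]=\frac pk\,\mathbb E[\Phi]\le3\theta^{p-1}. \tag{3.4}$$

We bound $\mathbb E[\Phi_i^2]$ by summing over ordered pairs of witnesses using $i$.

First consider the pairs with no other common index. Condition on $c_i$. Summing over each of the $2(p-1)$ other indices cancels the corresponding denominator and gives a factor of at most $\theta$. These pairs therefore contribute at most

$$\theta^{2(p-1)}\Big(\sum_J\ \sum_{c\in\mathcal D:\ J\text{ is a block of }c}\frac{x_c}{y(J)}\Big)^2\le49\,\theta^{2(p-1)},$$

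where $J$ ranges over the seven nonempty sets of tags of $c_i$.

Next consider the pairs with another common index $i'$. Fix the first tuple, and condition on values of its $p$ draws that make it a witness. The triple $c'$ of the second witness has a block $J$ among the tags of $c_i$, and another block $J'$ among those of $c_{i'}$. There are at most $2\cdot7\cdot7=98$ choices of $(i',J,J')$. For each choice, the possible triples $c'$ have weight at most $\gamma^4$, by (3.3). If $p=3$, the expected number of choices for the last index is at most $1+k/m\le2$. Each resulting witness has value at most $x_{c'}/\gamma^3$. So these pairs contribute at most $196\gamma\,\mathbb E[\Phi_i]\le588\gamma\theta^{p-1}$.

Since $\gamma\le\theta_0^2\le\theta^{p-1}$, we obtain $\mathbb E[\Phi_i^2]\le637\,\theta^{2(p-1)}$. By (3.2), (3.4) and the Cauchy–Schwarz inequality, the witnesses using only accepted draws have expected total value at least

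$$\frac{\theta^pm}{12}-k\sqrt{637\,\theta^{2(p-1)}\cdot8\theta}\ \ge\ \theta^pm\Big(\frac1{12}-72\sqrt\theta\Big)\ \ge\ \frac{\theta_0^3m}{24}.$$

If $c$ has such a witness, then $c$ is absorbed. It has at most one such witness, since accepted triples have disjoint sets of tails. The value of this witness is at most $x_c/\gamma^p\le x_c/\alpha^{16}$. Hence $\mathbb E[x(\mathcal A)]\ge\alpha^{16}\theta_0^3m/24=\beta m$. $\square$

An absorbed triple need not be spanned by $\mathcal T$, because the tag of a light arc does not record its head. The next lemma shows that this causes little harm on average.

**Lemma 3.3** $\mathbb E[x^*(\mathcal A)]\le7\,\mathbb E[g(\mathcal T)]+\beta m/2$.

**Proof:** A triple of $\mathcal O$ shares tails with at most three members of $\mathcal T$. Each of these shares tails with at most two other triples of $\mathcal O$. So we can greedily choose a set $\mathcal S$ of at least $x^*(\mathcal A)/7$ absorbed triples of $\mathcal O$ such that no member of $\mathcal T$ shares tails with two members of $\mathcal S$.

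For each tail $u$ of a member of $\mathcal S$, replace the arc of the rooted tree leaving $u$ by the unique arc of $\mathcal T$ leaving $u$. The two arcs have the same tag, so the substituted arc has the same head or is light. Let $D$ be the resulting digraph, and let $\xi$ be its number of directed cycles.

In $D$, the root has out-degree zero and every other vertex has out-degree one. So its cycles are vertex-disjoint, and its underlying graph has $\xi+1$ components. Its edges belong to $\mathcal T$ or to pieces of $\mathcal O\setminus\mathcal S$, and $\xi$ more edges make it connected. Thus $opt(G_3/\mathcal T)\le|\mathcal O|-|\mathcal S|+\xi$, and

$$x^*(\mathcal A)\le7\big(g(\mathcal T)+\xi\big). \tag{3.5}$$

At most $n/K$ cycles have more than $K$ arcs. Call the others *short*. To count them, let $W_i(v)$ be the set of vertices reachable from $v$ by at most $K$ arcs taken from the original rooted tree or from draws other than the $i$-th, accepted or not. Let $U_i(v)$ consist of all tails of those triples of $\mathcal O$ that have a tail in $W_i(v)$. The set $U_i(v)$ is independent of $c_i$, and $|U_i(v)|\le3|W_i(v)|$.

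A walk from $v$ is determined by the source of each of its arcs, which is either the tree or the index of a draw. To extend a walk with fewer than $K$ arcs, we may use the tree, one of at most $K$ indices already used, or a fresh index. A fresh draw has the current vertex as a tail with conditional probability at most $1/m$. So each step multiplies the expected number of walks by at most $1+K+k/m\le K+2$. It follows that

$$\mathbb E|U_i(v)|\le3(K+2)^{K+1}. \tag{3.6}$$

The rooted tree has no directed cycle. Hence a short cycle of $D$ contains a substituted light arc, say from $u$ to $v$, which comes from an accepted draw $c_i$. Let $O\in\mathcal S$ have $u$ as a tail. Follow the cycle from $v$ until it first meets a tail of $O$. By the choice of $\mathcal S$, all arcs substituted from $c_i$ leave tails of $O$, so this path uses none of them. Therefore $u\in U_i(v)$.

Distinct cycles give distinct tuples $(i,u,v)$. The draw $c_i$ contains a light arc from a given $u$ to a given $v$ with probability at most $\lambda/m$. By independence and (3.6), the expected number of short cycles is at most

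$$k\cdot n\cdot3(K+2)^{K+1}\cdot\frac\lambda m\le\frac nK.$$

So $7\,\mathbb E[\xi]\le14n/K\le280m/K=\beta m/2$, and (3.5) gives the result. $\square$

**Proposition 3.4** *Under (3.1), the largest gain of a seed returned by [SEEDS] has expectation at least $\beta_{11}m/28$.*

**Proof:** In any round, at most $3k$ triples of $\mathcal O$ share a tail with $\mathcal T$. By Lemma 2.4(ii), all but at most $3k$ triples of $\mathcal O$ belong to one lean tiling of $G_3/\mathcal T$. Hence $x^*(\mathcal B)\le6k$, and $x(\mathcal B)-x^*(\mathcal B)\ge k$ in a crowded round. Conditionally on the earlier rounds, Lemmas 3.2 and 3.3 now give

$$\mathbb E[\ell\cdot(x-x^*)]\ge\frac{\beta_{11}m}2-7\,\mathbb E[g(\mathcal T)]. \tag{3.7}$$

Let $x'$ be the vector computed in Step 4. Projection onto $X$ does not increase the distance to $x^*$, and $\|\ell\|^2\le4q$. Thus

$$\|x'-x^*\|^2\le\|x-x^*\|^2-\frac{\ell\cdot(x-x^*)}{2q}+\frac1{4q}.$$

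Points of $X$ have coordinates in $[0,1]$ that sum to $m$, so the initial squared distance is at most $2m$. Summing over the $8qm$ rounds shows that the average of $\ell\cdot(x-x^*)$ is at most $1$. By (3.7), the average expected gain is at least $(\beta_{11}m/2-1)/7\ge\beta_{11}m/28$. $\square$

**Proof of Theorem 3.1:** We first test all sets of at most $5m_0$ colors, which solves the instance exactly if $opt(G)\le5m_0$. Otherwise we run Steps 1 and 2 of [SAFE-OPT]. We then run [SEEDS] for every integer at most $n$ that is an admissible input. We finish [SAFE-OPT] with each seed obtained, and also with the empty seed, and keep the best solution. By Theorem 2.1, it uses at most $\rho_r\,opt(G)$ colors.

Let $m$ again be the true number of triples of $\mathcal O$.

Suppose that $m>opt(G)/5$. Then $m\ge m_0$ and $n\le3\,opt(G)+1\le20m$, so (3.1) holds. By (2.5) and Proposition 3.4, the expected ratio is at most $\rho_r-\beta_{11}/420$.

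Suppose now that $m\le opt(G)/5$. We have $n_3\le2b+m$ and $m\le b$. If $r\ge4$, we replace (2.2) for $j=4$ by the following bound, which uses (2.1):

$$\frac{n_3}{12}+\frac{n_4}{20}\le\frac{2b+m}{12}+\frac b5=\frac{2b}5-\frac{2b-5m}{60}.$$

If $r=3$, we use $n_3/3\le b-(b-m)/3\le b-(2b-5m)/60$ instead. In both cases, since $\rho_r\ge4/3$, inequality (2.4) with the empty seed gives

$$apx\le s+\rho_rb-\frac{2b-5m}{60}\le\rho_r\,opt(G)-\frac{2\,opt(G)-5m}{60}\le\Big(\rho_r-\frac1{60}\Big)opt(G).$$

The theorem follows with $\delta=\beta_{11}/420$. $\square$

## 4 Conclusion

For every fixed $r\ge3$, Theorem 2.1 lowers the ratio $H_r-1/6$ by at least $1/3$. Theorem 3.1 shows that randomized algorithms can go further, but its constants make it of theoretical interest only. It remains open whether $MinLST_3$ has a ratio appreciably below $4/3$, and whether [SEEDS] can be derandomized. Our arguments count pieces, so they do not cover colors with different costs.
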